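# Fair Heterogeneous Wireless Charger Placement with Obstacles: A Bicriteria Scheme for Exposed Devices with Optimal Exponent under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang et al. introduced heterogeneous wireless charger placement with obstacles, approximated its total charging utility, and left its max-min fair version without an approximation algorithm. This paper settles the fair version for *exposed* instances, in which a charger dropped at random near a device delivers, in expectation, a constant fraction of the most that its type can deliver there. For input size $n$, $Q$ charger types, $h$ disjoint polygonal obstacles and fixed $\epsilon>0$, we reach $1-\epsilon$ times the optimal minimum utility with at most $1+\epsilon$ times the given number of chargers of each type. The algorithm is deterministic and takes time $n^{O(Q\log(h+2))}$. It also handles sums and products of arbitrary nondecreasing utilities, with the factor $1-\epsilon$ applied to the received power. Under the Gap Exponential Time Hypothesis (Gap-ETH), for small enough constant $\epsilon$ and exposure, the exponent must be $\Omega(Q\log h)$ for every $Q$ and every sufficiently large $h$. Unless P = NP, neither the extra chargers nor the exposure assumption can be dropped.

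**Index Terms**—Charger placement, Max-min fairness, Heterogeneity, Obstacles, Approximation scheme.

## 1 INTRODUCTION

Wireless power transfer lets a small number of chargers sustain many devices, and the power that each device receives depends on where the chargers stand. Wang et al. [1] formulated this placement problem with sector-ring charging areas, several types of chargers and devices, and obstacles that block power. They called it HIPO and gave a $(\frac12-\epsilon)$-approximation for the total utility.

A placement with high total utility may leave some devices with no power. A network that needs all its devices should instead maximize the smallest utility. This objective is posed in [1, Section 8.3], where only heuristics are suggested for it. It is not submodular, so the method of [1] does not apply.

In this paper, we study that problem, which we call Fair HIPO. We are given devices with arbitrary power thresholds, $h$ disjoint polygonal obstacles, and a fleet with a prescribed number of chargers of each of $Q$ types. We assume that the instance is $\beta$-*exposed* (Definition 3.1). For fixed hardware, this holds with constant $\beta$ whenever a constant fraction of every receiving area is unobstructed. With $n$ denoting the input size, our results are as follows.

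1. **Approximation scheme (Theorem 4.2).** For fixed $\epsilon$ and $\beta$, we reach $1-\epsilon$ times the optimal minimum utility in time $n^{O(Q\log(h+2))}$, using at most $1+\epsilon$ times the chargers of each type. The exponent does not depend on the thresholds, the number of obstacle vertices, or the ratios between the ranges of different types.
2. **Matching lower bound (Theorem 5.1).** Under Gap-ETH, for suitable constants $\epsilon$ and $\beta$, the exponent must be $\Omega(Q\log h)$ for every $Q$ and all sufficiently large $h$.
3. **Need for both relaxations (Theorems 3.1 and 5.2).** Without extra chargers, any positive ratio is NP-hard to achieve. Without exposure, this remains so with a small constant fraction of extra chargers, even for one charger type and seven rectangular obstacles.

Thus heterogeneity enters the exponent linearly, obstacles enter it logarithmically, and the two effects multiply. The best earlier guarantee that we know for Fair HIPO comes from robust submodular maximization [5], [6]. It needs no exposure, but it multiplies the fleet by a factor logarithmic in the number of devices.

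There are three main challenges. First, power is additive and thresholds are arbitrary, so an optimal placement may crowd any number of chargers into a small area. Second, no device may be sacrificed, so chargers near a dividing line must be duplicated. The duplicates must fit all $Q$ budgets at once, and a union bound over the types would make the exponent superlinear in $Q$. Third, the lower bound must encode arbitrarily large formulas with a fixed number of obstacles, while keeping every device exposed.

For the first challenge, we replace each crowded group by copies of $O(\log(h+2))$ strategies, in such a way that no device loses power. For the second, we prove that one recursive partition is cheap for all types at once, after $O(Q)$ groups are set aside. For the third, we encode constraints in the positions of devices behind a fixed wall. The wall has further openings that provide exposure but that a small fleet cannot exploit.

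## 2 RELATED WORK

**Wireless charger placement and fairness.** Directional placement [2] and HIPO [1] are solved by extracting finitely many candidate strategies and maximizing a submodular function. Obstacles are also studied in [3], and fair charging under radiation constraints in [4]. Krause et al. [5] and Anari et al. [6] maximize the minimum of many monotone submodular functions by enlarging a cardinality or matroid constraint logarithmically. On exposed instances, we reduce this enlargement to $1+\epsilon$.

**Geometric covering.** Our partition builds on the shifting method [7] and its multiscale form [8]. Random cuts through the middle third of a rectangle appear in [9], and dynamic programming over rectangles appears in [10]. Approximation algorithms for geometric maximum coverage are given in [11], [12], and for multicover in [13]. These do not treat additive power with a separate budget for each type. Prescribed radii lead to the non-uniform $k$-center problem [14], [15], whose bicriteria algorithms work in general metrics and enlarge the radii as well as the budgets. We do not enlarge any range or angle.

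**Guarding with obstacles.** Exposure is a local, power-weighted version of the condition of Kavraki et al. [16] that every point sees a constant fraction of the free space. Kalai and Matoušek [17] and Valtr [18] used VC-dimension to bound the number of guards under that condition, and showed that this number must depend on the number of holes. We use Valtr's VC-dimension bound, and our extra openings are in the spirit of their examples. Without such a condition, point guarding has no constant-factor approximation unless P = NP [19].

## 3 PROBLEM FORMULATION

### 3.1 Network Model and Charging Model with Obstacles

We use the model of [1]. The plane contains $h$ pairwise disjoint simple polygons, the obstacles, with any number of vertices. Devices lie outside their interiors. Device $j$ has position $o_j$ and unit orientation vector $\vec r_j$. Table 1 lists the main notation.

**TABLE 1: Notations**

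| Symbol | Meaning |
|---|---|
| $Q$, $h$, $n$ | Number of charger types, number of obstacles, input size |
| $N^q$ | Number of chargers of type $q$ in the fleet |
| $d^q_{\min}$, $d^q_{\max}$ | Nearest and farthest charging distance of type $q$ |
| $\alpha_s^q$, $\alpha_o^j$ | Charging angle of type $q$, receiving angle of device $j$ |
| $a_{qj}$, $b_{qj}$ | Charging coefficients of type $q$ and device $j$ |
| $P^j_{th}$ | Power threshold of device $j$ |

A *strategy* $s=(q,x,\vec r)$ consists of a type, a position outside the obstacle interiors, and a unit orientation vector. Put $d=\|x-o_j\|$. The power delivered to device $j$ is

$$P(s,j)=\frac{a_{qj}}{(d+b_{qj})^2} \tag{1}$$

if all of the following hold, and is zero otherwise:

- $d^q_{\min}\le d\le d^q_{\max}$;
- $(o_j-x)\cdot\vec r\ge d\cos(\alpha^q_s/2)$ and $(x-o_j)\cdot\vec r_j\ge d\cos(\alpha_o^j/2)$;
- the segment $xo_j$ meets no obstacle interior.

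We assume $a_{qj},b_{qj}\ge0$, $0\le d^q_{\min}<d^q_{\max}$ and $d^q_{\min}+b_{qj}>0$. We abbreviate $r_q=d^q_{\max}$. All data, including the cosines, are rational. The numbers $N^q$ are written in unary, since the output lists the chargers.

A *placement* $X$ is a finite multiset of strategies. Write $\#X\in\mathbb N^Q$ for its vector of type counts, $P(X,j)=\sum_{s\in X}P(s,j)$ for the power at device $j$, and $P(X)$ for the vector of these powers.

**Definition 3.1. Exposure:** Let $\bar P_{qj}$ be the supremum of $P(s,j)$ over strategies of type $q$. An instance is *$\beta$-exposed* if the following holds for all $q$ and $j$. A charger of type $q$, with a uniformly random position within distance $r_q$ of $o_j$ and an independent uniformly random orientation, delivers expected power at least $\beta\bar P_{qj}$ to device $j$. Positions inside obstacles count as delivering zero.

If a fraction $\nu$ of the receiving area of device $j$ for type $q$ is visible from $o_j$, then the pair satisfies this condition with

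$$\beta=\nu\cdot\frac{\alpha^q_s}{2\pi}\cdot\frac{\alpha_o^j}{2\pi}\cdot\left(1-\frac{(d^q_{\min})^2}{r_q^2}\right)\left(\frac{d^q_{\min}+b_{qj}}{r_q+b_{qj}}\right)^2 .$$

For the hardware in Tables 2–4 of [1], this exceeds $\nu/100$.

### 3.2 Charging Utility Model

The utility in [1] is $\mathcal U_j(p)=\min\{1,p/P^j_{th}\}$. More generally, a *monotone objective* is a function

$$F(\mathbf p)=\bigoplus_j u_j(p_j), \tag{2}$$

where $\oplus$ is minimum, sum or product, and each $u_j:[0,\infty)\to[0,\infty)$ is nondecreasing. We require $u_j$ to map rationals to rationals in polynomial time. Concavity is not required. Examples are the minimum utility, the number of fully powered devices, and the proportional fairness objective $\prod_j(1+\mathcal U_j)$.

### 3.3 Problem Formulation

With $\mathbf N=(N^1,\dots,N^Q)$, Fair HIPO is

$$\textbf{(P1)}\qquad \max_{X}\ \min_j\ \mathcal U_j(P(X,j))\quad\text{s.t. } \#X\le\mathbf N .$$

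The following standard observation explains why we allow extra chargers.

**Theorem 3.1.** It is NP-hard to decide whether the optimum of P1 is positive, even for $\frac14$-exposed instances with $Q=1$ and $h=0$.

*Proof:* Set all angles to $2\pi$, $d_{\min}=0$, and $d_{\max}=a=b=1$. A device receives power in $[\frac14,1]$ from each charger within distance 1, and none from the others. The optimum is positive exactly when $N^1$ unit disks can cover the devices, which is NP-hard to decide [20]. ∎

## 4 SOLUTION

Fix a $\beta$-exposed instance and $0<\epsilon\le1$. Put $\delta=\epsilon/7$, and let $\mathbf N^+$ have entries $\lfloor(1+\epsilon)N^q\rfloor$. We first sparsify an arbitrary placement locally, and then partition the plane. Together these steps give a structured placement in which no device receives less power. Finally, we optimize over all structured placements. The first two steps are used only in the analysis.

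### 4.1 Local Sparsification with Obstacles

For each type $q$, divide the plane into half-open square *cells* of side $r_q$. The *box* of a cell is the closed concentric square of side $3r_q$, labeled with the type $q$. A charger of type $q$ in the cell can reach only devices in the box.

We use two published facts.

- **(F1)** The visibility regions of the points of a polygon with $h$ holes form a set system of VC-dimension $O(\log(h+2))$ [18].
- **(F2)** Consider a set system of VC-dimension at most $d\ge1$, a probability distribution, and $0<\eta<1$. For an absolute constant $C$, with positive probability, $\lceil Cd/\eta^2\rceil$ independent samples estimate the probabilities of all its sets within additive error $\eta$ [21].

**Lemma 4.1.** Let $Y$ consist of $m$ chargers of type $q$ in one cell. There is a placement $Y'$ of at most $(1+\delta)m$ chargers of type $q$, with $O(\log(h+2)/(\delta^3\beta^2))$ distinct strategies, such that $P(Y',j)\ge P(Y,j)$ for every device $j$.

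*Proof:* Only devices in the box with $\bar P_{qj}>0$ matter. If there are none, take $Y'$ empty. For each such device put $f_j(s)=P(s,j)/\bar P_{qj}\in[0,1]$.

For $t\ge0$, the set $\{s:f_j(s)>t\}$ is the intersection of two sets of strategies. The first requires the position to be visible from $o_j$. Such sets have VC-dimension $O(\log(h+2))$, by (F1) applied inside a sufficiently large square. The second expresses the distance, angle and power conditions. It belongs to a semialgebraic family of constant description complexity, which has constant VC-dimension. By the Sauer–Shelah lemma, the intersections have VC-dimension $O(\log(h+2))$.

Put $\eta=\delta\beta/32$. Since $f_j=\int_0^1\mathbf 1[f_j>t]\,dt$, fact (F2) gives a sample size $z=O(\log(h+2)/\eta^2)$ with the following property. Every distribution on strategies of type $q$ has a sample of size $z$ that estimates the mean of every $f_j$ within $\eta$.

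Let $A$ be such a sample for the uniform distribution on $Y$. Let $B$ be such a sample for a uniform orientation and a uniform position in the concentric square of side $5r_q$, conditioned on the position being outside the obstacle interiors. This square contains the disk of radius $r_q$ around every device in the box. By exposure, each $f_j$ has mean at least $\pi\beta/25>\beta/8$ under this distribution. Its average over $B$ is therefore at least $\beta/16$.

If $m<4z/\delta$, take $Y'=Y$. Otherwise take $\lceil m/z\rceil$ copies of $A$ and $\lceil\delta m/(2z)\rceil$ copies of $B$. This uses at most $m+\delta m/2+2z\le(1+\delta)m$ chargers, and

$$\sum_{s\in Y'}f_j(s)\ \ge\ \sum_{s\in Y}f_j(s)-\eta m+\frac{\delta m}{2}\cdot\frac{\beta}{16}\ =\ \sum_{s\in Y}f_j(s).$$

In both cases there are at most $4z/\delta$ distinct strategies. ∎

### 4.2 Area Partition for All Types Simultaneously

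Put $K=216/\delta$, and suppose that a finite set of boxes is given.

**Definition 4.1. Dissection:** A dissection is a binary tree of half-open axis-parallel rectangles. Its root is a square of side at least $K\max_q r_q$ that contains all devices and boxes. Let $\ell_v$ be the length of a longest side of node $v$. If $\ell_v<K\min_q r_q$, then $v$ is a leaf. Otherwise $v$ is split by a line perpendicular to a longest side, through the middle third of that side.

By induction, every node has aspect ratio at most 3. Both sides of a child of $v$ have length at least $\ell_v/3$. Both sides of a grandchild have length at most $2\ell_v/3$. In particular, the depth is bounded.

**Definition 4.2. Early cut:** Node $v$ *cuts* a box if the box is contained in $v$ but in neither child of $v$. For a box of type $q$, the cut is *early* if $\ell_v\ge Kr_q$.

A box is cut at most once. The next lemma makes early cuts cheap for every type, although $K$ does not depend on $Q$.

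**Lemma 4.2.** Give each box $g$ a weight $w_g>0$, so that the weights of each type sum to at most 1. There are a dissection and a set $\mathcal E$ of $O(Q/\delta^2)$ boxes such that, for every type, the boxes outside $\mathcal E$ that are cut early have total weight at most $\delta$.

*Proof:* Choose the splitting lines one at a time, from the top down, each uniformly in the permitted middle third. Fix a type $q$, consider only its boxes, and write $\rho_v=\ell_v/r_q$. We will select exceptional boxes of this type whose expected number is $O(1/\delta^2)$. Summing over the types then proves the lemma.

Given the earlier choices, a box contained in $v$ is cut by $v$ with probability at most $9/\rho_v$. The nodes containing a box $g$ form a chain, along which $\rho_v$ shrinks by a factor of at least $3/2$ every two steps. Hence, in every outcome and for every $\rho>0$,

$$\sum_{v\supseteq g,\ \rho_v\ge\rho}\frac{9}{\rho_v}\le\frac{54}{\rho}. \tag{3}$$

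Also, $v$ cuts at most $4\rho_v$ boxes. Indeed, its splitting line meets boxes from at most four rows or columns of the grid, and each of these has at most $\rho_v$ boxes inside $v$.

For an integer $t\ge1$, call an early cut of $g$ by $v$ *$t$-light* if $w_g\rho_v\le1/(4t)$, and *$t$-heavy* otherwise. Let $Z_t$ be the total weight of boxes with a $t$-light cut. Let $R_t$ be the number of boxes with a $t$-heavy cut. Set $Z_0=0$. We claim that for all $t\ge0$,

$$\mathbb E\big[R_{t+1}\,e^{tZ_t}\big]\le648\,(t+1)\,e^{t\delta/2}. \tag{4}$$

Fix $t$. Let $Y_v$ and $H_v$ be the contributions of node $v$ to $Z_t$ and $R_{t+1}$. Let $y_v$ and $p_v$ be their expectations given the earlier choices. Applying (3) with $\rho=K$ and with $\rho=1/(4(t+1)w_g)$, and summing over $g$, gives in every outcome

$$\sum_v y_v\le\frac{54}{K}=\frac{\delta}{4},\qquad \sum_v p_v\le p^*:=216\,(t+1). \tag{5}$$

Since $v$ cuts at most $4\rho_v$ boxes, we have $0\le tY_v\le1$. As $e^x\le1+2x$ on $[0,1]$, the conditional expectation of $e^{tY_v}$ is at most $e^{2ty_v}$. With sums taken over the nodes split so far, define

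$$M=\exp\Big(\sum_v(tY_v-2ty_v)\Big),\qquad W=\sum_vH_v+3\Big(p^*-\sum_vp_v\Big).$$

Then $M$ is a supermartingale, and one step multiplies it by at most $e<3$.

The product $MW$ is a supermartingale too. Let $v$ be the next node, and let $M'$ and $W'$ be the values after it is split. The quantity $W-3p_v$ is determined by the earlier choices, and it is nonnegative by (5). Conditionally on those choices,

$$\mathbb E[M'W']=(W-3p_v)\,\mathbb E[M']+\mathbb E[M'H_v]\le(W-3p_v)M+3Mp_v=MW .$$

Initially $MW=3p^*$. At the end, (5) gives $W\ge R_{t+1}$ and $M\ge e^{tZ_t-t\delta/2}$. This proves (4).

Let $\tau$ be the least $t\ge1$ with $Z_t\le\delta$. It exists because $Z_t=0$ for large $t$. Declare the boxes with a $\tau$-heavy cut exceptional. The other boxes that are cut early have total weight $Z_\tau\le\delta$. If $\tau=t+1$, then $t=0$ or $Z_t>\delta$, so $e^{t(Z_t-\delta)}\ge1$. Therefore

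$$\mathbb E[R_\tau]\le\sum_{t\ge0}\mathbb E\big[R_{t+1}e^{t(Z_t-\delta)}\big]\le648\sum_{t\ge0}(t+1)e^{-t\delta/2}=O(1/\delta^2).\qquad∎$$

### 4.3 Problem Reformulation

We now describe the structured placements over which the algorithm searches. Sums and differences of placements are multiset operations.

**Definition 4.3. Plan:** A plan of width $\kappa$ is a binary tree whose nodes carry device sets. The root carries all devices, and each internal node divides its set between its children by an axis-parallel line. Each node $v$ also has a placement $\Lambda_v$, its *list*, with at most $\kappa$ distinct strategies. The root *buys* its list. A node $v$ with parent $u$ buys $\Lambda_v\setminus\Lambda_u$. The *placement of the plan* is the sum of all purchases, and its vector of type counts is the *cost* of the plan. A device $j$ at leaf $v$ is *credited* with power $P(\Lambda_v,j)$.

Every list is contained in the sum of the purchases on its path from the root. Hence the placement of a plan gives every device at least its credited power.

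**Theorem 4.1.** For every placement $X^*$ with $\#X^*\le\mathbf N$ in a $\beta$-exposed instance, there is a plan of cost at most $\mathbf N^+$ and width

$$\kappa=O\!\left(\frac{Q\log(h+2)}{\epsilon^5\beta^2}\right) \tag{6}$$

that credits every device $j$ with at least $P(X^*,j)$.

*Proof:* Group the chargers of $X^*$ by type and cell. For a nonempty group of type $q$ with box $g$ and $m_g$ chargers, put $w_g=m_g/N^q$, and let $X_g$ be its replacement from Lemma 4.1. Apply Lemma 4.2, and use the dissection as the tree of the plan.

A box in $\mathcal E$ is *active* at every node. Any other box $g$, of type $q$, is active at the nodes $v$ that meet $g$ and satisfy $\ell_v<Kr_q$. Let $\Lambda_v$ be the sum of $X_g$ over the boxes active at $v$.

*Width.* A rectangle with $\ell_v<Kr_q$ meets at most $(K+4)^2$ boxes of type $q$. So at most $|\mathcal E|+Q(K+4)^2=O(Q/\delta^2)$ boxes are active at any node. Lemma 4.1 now gives (6).

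*Credit.* Every box that contains device $j$ is active at the leaf containing $j$. The groups of $X^*$ belonging to other boxes give $j$ no power. By Lemma 4.1, the credit is at least $P(X^*,j)$.

*Cost.* It suffices to pay for $X_g$ at each topmost node where $g$ is active. There is one such node if $g\in\mathcal E$ or if $g$ is not cut early. Otherwise, these nodes are disjoint rectangles that meet $g$. Their parents have a side of length at least $Kr_q$, so their own sides have length at least $Kr_q/3>3r_q$. Each of them therefore contains a corner of $g$, and there are at most four. The cost for type $q$ is thus at most

$$(1+\delta)(1+3\delta)N^q\le(1+7\delta)N^q=(1+\epsilon)N^q,$$

and it is an integer. ∎

### 4.4 Strategy Selection

It remains to restrict the strategies to a finite set. We use piecewise constant power, as in [1].

**Lemma 4.3.** In time polynomial in $n$ and $1/\epsilon$, one can compute a set $\Gamma$ of strategies and rational numbers $0\le\widetilde P(s,j)\le P(s,j)$ for $s\in\Gamma$, with the following property. For every strategy $s$, some $s'\in\Gamma$ of the same type satisfies $\widetilde P(s',j)\ge(1-\epsilon)P(s,j)$ for all $j$.

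*Proof:* For each pair $(q,j)$, choose polynomially many rational radii from $d^q_{\min}$ to $d^q_{\max}$, so that $d+b_{qj}$ grows by a factor of at most $1+\epsilon/3$ between consecutive radii. Define $\widetilde P$ by rounding $d$ up to the next radius in formula (1). Then $P/(1+\epsilon)\le\widetilde P\le P$.

For a fixed type, the feasibility of a strategy and its vector $\widetilde P(s,\cdot)$ are determined by the signs of polynomially many polynomials of constant degree in the four coordinates of $(x,\vec r)$. In fixed dimension, one point with algebraic coordinates for every realizable sign pattern can be computed in polynomial time [22]. Let $\Gamma$ consist of the feasible points so obtained. ∎

Call a list *admissible* if it uses at most $\kappa$ distinct strategies, all from $\Gamma$, and its type counts are at most $\mathbf N^+$. Let $D$ be a nonempty set of devices cut out by an axis-parallel rectangle, $\Lambda$ an admissible list, and $\mathbf 0\le\mathbf c\le\mathbf N^+$ an integer vector. Define

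$$V(D,\Lambda,\mathbf c)=\max\Big\{\bigoplus_{j\in D}u_j\big(\widetilde P(\Lambda,j)\big),\ \ \max\ V(D_1,\Lambda_1,\mathbf c_1)\oplus V(D_2,\Lambda_2,\mathbf c_2)\Big\}. \tag{7}$$

The inner maximum ranges over divisions of $D$ into nonempty sets $D_1,D_2$ by an axis-parallel line, admissible lists $\Lambda_1,\Lambda_2$, and nonnegative integer vectors with

$$\mathbf c_1+\mathbf c_2+\#(\Lambda_1\setminus\Lambda)+\#(\Lambda_2\setminus\Lambda)\le\mathbf c .$$

**Algorithm 1: Fair Strategy Selection**

**Input:** A $\beta$-exposed instance, a monotone objective $F$, and the parameters $\epsilon,\beta$
**Output:** A placement $X$

1. Compute $\Gamma$ and $\widetilde P$ by Lemma 4.3, and set $\kappa$ according to (6).
2. Evaluate (7) in order of increasing $|D|$.
3. With $O$ the set of all devices, choose an admissible $\Lambda$ that maximizes $V(O,\Lambda,\mathbf N^+-\#\Lambda)$.
4. Trace back the maximizing plan and return its placement.

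**Theorem 4.2.** On a $\beta$-exposed instance, for every monotone objective $F$, Algorithm 1 returns a placement $X$ with at most $\lfloor(1+\epsilon)N^q\rfloor$ chargers of each type $q$ such that

$$F(P(X))\ \ge\ F\big((1-\epsilon)P(X^*)\big)\qquad\text{whenever }\#X^*\le\mathbf N . \tag{8}$$

Its running time is $(n/\epsilon)^{O(Q\log(h+2)/(\epsilon^5\beta^2))}$. In particular, for Fair HIPO, the minimum utility of $X$ is at least $1-\epsilon$ times the optimum of P1.

*Proof:* Fix $X^*$ and take its plan from Theorem 4.1. Replace each strategy, throughout the plan, by one fixed representative from Lemma 4.3. Neither the width nor the cost increases. The credit of device $j$, now measured by $\widetilde P$, is at least $(1-\epsilon)P(X^*,j)$.

If a node has a child with no devices, replace the node by the subtree of its other child. This does not increase the cost, because $\Lambda''\setminus\Lambda$ is contained in $(\Lambda''\setminus\Lambda')+(\Lambda'\setminus\Lambda)$. So we may assume that all device sets are nonempty. All lists are admissible, since they are contained in the placement of the plan.

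The operation $\oplus$ is associative, commutative and nondecreasing on nonnegative numbers. By induction on $|D|$, the value $V(D,\Lambda,\mathbf c)$ is therefore the best credited objective among such plans for $D$ with root list $\Lambda$ and cost at most $\mathbf c$ below the root. Hence the returned plan has credited objective at least $F((1-\epsilon)P(X^*))$. Actual powers are at least credited powers, which proves (8). The statement about P1 follows from $\mathcal U_j((1-\epsilon)p)\ge(1-\epsilon)\mathcal U_j(p)$.

There are $O(n^4)$ sets $D$, at most $(2n|\Gamma|+1)^\kappa$ admissible lists, and at most $(2n+1)^Q$ vectors $\mathbf c$. The work is polynomial in these quantities and in $n/\epsilon$. ∎

## 5 LOWER BOUNDS

Gap-ETH [23], [24] asserts that there are constants $\delta_0,c_0>0$ for which no algorithm with running time $O(2^{c_0m})$ can distinguish the following two cases for a 3-CNF formula with $m$ clauses: the formula is satisfiable, or every assignment violates more than $\delta_0m$ clauses.

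Let **Gap($\epsilon$)** be the problem of distinguishing these two cases of Fair HIPO:

- *Yes:* some placement within the fleet gives every device utility 1.
- *No:* every placement with at most $(1+\epsilon)N^q$ chargers of each type $q$ leaves some device with no power.

Any algorithm that achieves a positive approximation ratio with the enlarged fleet solves Gap($\epsilon$).

### 5.1 Construction

Fix integers $Q,k\ge1$ and $T\in\{0,16k\}$. Put $G=Qk$, and take a formula with $m\ge G$ clauses.

**Labels.** We start from the usual consistency encoding of a formula [25]. Divide the clauses into $G$ groups of size at most $\lceil m/G\rceil$, and put $A=8^{\lceil m/G\rceil}$. For each group $g\in\{1,\dots,G\}$, let the *labels* $1,\dots,A$ list all assignments to its variables, with repetition allowed. Label $a$ of $g$ *conflicts* with label $a'$ of $g'$ if either violates a clause of its own group, or if they disagree on a variable. We allow $g=g'$.

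Assign $k$ groups to each charger type, and let $q(g)$ be the type of group $g$. The fleet has $N^q=2k$ chargers of each type.

**Slopes.** The *slope* of a vector $(x,y)$ with $y>0$ will mean $x/y$. The slope of a charger is that of its position. Put $\lambda=1/(10^4AG(T+1))$, and define the *label centers*

$$c^\pm(g,a)=\pm1+\lambda(5Ag+a).$$

Let $I^\pm(g,a)$ be the closed interval of length $\lambda$ centered at $c^\pm(g,a)$, and let $I^\pm(g)=\bigcup_aI^\pm(g,a)$. The *zone* $J^\pm(g)$ consists of the points within $3A\lambda/2$ of $I^\pm(g)$. The $2G$ zones are pairwise disjoint. If $T>0$, also divide $[-\frac12,\frac12)$ into $T$ equal half-open *slots*.

**Tests.** There are two kinds of tests. Each has a target set of slopes and responds to at most two charger types.

- For each group $g$ and each sign, an *anchor test* has target $I^\pm(g)$ and responds to $q(g)$.
- For each ordered conflicting pair $(g,a),(g',a')$, a *conflict test* responds to $q(g)$ and $q(g')$. Its target is
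$$\big(J^-(g)\setminus I^-(g,a)\big)\cup\big(J^+(g')\setminus I^+(g',a')\big).$$

We create one device for every test and every set $\omega$ of exactly $T/2$ slots. For $T=0$ the only such set is empty.

**Hardware.** All types have $d_{\min}=1$ and $d_{\max}=2$. All charging and receiving angles satisfy $\cos(\alpha/2)=3/5$. Devices face upward, so they receive from directions with slope in $[-\frac43,\frac43]$. Set $b_{qj}=1$ and $P^j_{th}=1/9$. Set $a_{qj}=1$ if the test of device $j$ responds to type $q$, and $a_{qj}=0$ otherwise. Any nonzero power then gives utility 1.

**The wall.** A *screen* is a pattern of openings in the horizontal axis, described in a local coordinate $u$. For each $\omega$ we use three screens.

- The conflict screen is open where $\frac34\lambda<|u+1|<\frac54A\lambda$ or $\frac34\lambda<|u-1|<\frac54A\lambda$.
- For each sign, the anchor screen is open where $|u\mp1|<(\frac A2-\frac14)\lambda$.

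All three are also open along the middle half of each slot in $\omega$. Place the origins of the screens 10 units apart. The wall is a segment of the axis that extends 5 units beyond the extreme origins, with the openings removed. Thicken its pieces upward into rectangles of height $\lambda/1000$. There are at most $3\cdot2^T(T/2+4)+1\le2^{22k}$ rectangles when $T=16k$, and exactly seven when $T=0$.

**Device positions.** From a device at local position $(\sigma,-z)$, the ray of slope $t$ meets the axis at $\varphi(t)=\sigma+zt$. Choosing a position is therefore the same as choosing an increasing affine map $\varphi$. Place each device below the screen for its kind of test and its set $\omega$, as follows.

- For an anchor test, $\varphi$ translates the midpoint of $I^\pm(g)$ to $\pm1$.
- For a conflict test, $\varphi(c^-(g,a))=-1$ and $\varphi(c^+(g',a'))=1$.

Each of these conditions moves a point by at most $6AG\lambda$. Hence

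$$0.99\le z\le1.01,\qquad|\varphi(t)-t|\le\frac1{500(T+1)}\quad\text{for }|t|\le2. \tag{9}$$

In particular, a device can receive power only through its own screen.

Finally, scale the device positions and the obstacles toward the origin until all lie within distance $\lambda/1000$ of it. This changes no slope. A charger that powers a device is at distance at least 1 from it. So the slope of the charger differs by at most $\lambda/250$ from the slope of the ray from the device to the charger.

### 5.2 Analysis

**Lemma 5.1.** Consider the device of a test and a set $\omega$.

1. A charger that powers it has a responding type, and its slope lies in the target or in a slot of $\omega$.
2. It is powered by every charger of a responding type that stands at distance $3/2$ from the origin, faces the origin, and has as its slope a label center in the target.

Moreover, if $T=16k$, then the instance is $10^{-3}$-exposed.

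*Proof:* The thickness of the wall and the change of viewpoint together move the ends of each visible interval of slopes by less than $\lambda/100$.

Consider a conflict test, and let $c$ be either of its two defining label centers. By (9), the corresponding openings admit only charger slopes $t$ with $0.7\lambda<|t-c|<1.3A\lambda$. These lie in the target. They admit all slopes with $\lambda\le|t-c|\le A\lambda$, which include the other label centers in that zone.

An anchor opening admits only slopes within $A\lambda/2$ of the midpoint of $I^\pm(g)$. It admits all slopes within $(A-1)\lambda/2$ of that midpoint, which include the label centers. By (9), a slot opening admits only slopes in its slot. The chargers in statement 2 satisfy the distance and angle conditions, so both statements follow.

For exposure, only responding types matter, since $\bar P_{qj}=0$ for the others. By (9), the device sees all directions whose slope lies in the middle quarter of a slot of $\omega$. These slopes have total length $1/8$ and lie in $[-\frac12,\frac12]$, so the directions have total angle at least $1/10$. The corresponding part of the receiving area has area at least $3/20$.

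A random orientation covers the device with probability greater than $1/4$. The power is then at least $1/9$, while $\bar P_{qj}\le1/4$. The exposure is therefore at least $\frac{3/20}{4\pi}\cdot\frac14\cdot\frac49>10^{-3}$. ∎

**Lemma 5.2.** If the formula is satisfiable, then the instance is a Yes instance. If $0<\epsilon\le1$ and every assignment violates more than $4\epsilon m$ clauses, then it is a No instance of Gap($\epsilon$).

*Proof:* Given a satisfying assignment, choose a label $a_g$ that represents it on each group $g$. Place two chargers of type $q(g)$ as in Lemma 5.1, with slopes $c^-(g,a_g)$ and $c^+(g,a_g)$. They power the anchor devices of $g$. A conflict test for $(g,a),(g',a')$ has $a\ne a_g$ or $a'\ne a_{g'}$, so its devices are powered as well.

Conversely, suppose that all devices are powered by at most $(1+\epsilon)2k\le4k$ chargers of each type. We first show that the target of every test contains the slope of a charger. For $T=0$ this is immediate from Lemma 5.1. For $T=16k$, at most $8k$ chargers have a type to which the test responds. Some set $\omega$ of $8k$ slots therefore contains none of their slopes. The device of this test and this $\omega$ must be powered through its target.

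By the anchor tests, each of the $2G$ intervals $I^\pm(g)$ contains the slope of a charger. There are at most $2G(1+\epsilon)$ chargers, so at most $2\epsilon G$ zones contain more than one. Call a group *good* if each of its two zones contains exactly one. For a good group $g$, choose labels $a_g^\pm$ such that these two slopes lie in $I^\pm(g,a_g^\pm)$.

For good groups $g$ and $g'$, the labels $a_g^-$ and $a_{g'}^+$ do not conflict. Otherwise the target of their conflict test would contain no charger slope. Taking $g=g'$ shows that $a_g^-$ and $a_g^+$ represent the same assignment, which satisfies group $g$. Taking $g\ne g'$ shows that these assignments agree with each other. A common extension violates at most $2\epsilon G\lceil m/G\rceil\le4\epsilon m$ clauses. ∎

**Theorem 5.1.** Assume Gap-ETH. There are constants $\epsilon_0,c>0$ and $h_0$ such that the following holds for all fixed $Q\ge1$ and $h\ge h_0$. No algorithm solves Gap($\epsilon_0$) in time $O(n^{cQ\log_2h})$ on $10^{-3}$-exposed instances with $Q$ charger types and at most $h$ rectangular obstacles.

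*Proof:* Take $\epsilon_0=\delta_0/4$, $k=\lfloor(\log_2h)/22\rfloor$ and $T=16k$. Choose $h_0$ large enough that $k\ge\max\{1,9/c_0\}$. Then $Q\log_2h\le44G$, and the construction uses at most $h$ obstacles.

For fixed $Q$ and $h$, there are $O(A^2)$ devices, with rational coordinates of $O(\log A)$ bits. The size of the instance and the time to build it are thus $O(A^3)=O(2^{9m/G})$, which is $O(2^{c_0m})$. An algorithm as in the statement would take time $O(2^{396cm})$ on this instance. By Lemmas 5.1 and 5.2, the choice $c=c_0/400$ contradicts Gap-ETH. ∎

The zero coefficients are only a convenience. If they are replaced by $1/(100G)$, the instance remains $10^{-3}$-exposed, and the minimum utility in the No case is below $0.1$.

**Theorem 5.2.** Without the exposure assumption, Gap($\epsilon_1$) is NP-hard for some constant $\epsilon_1>0$, even with one charger type and seven rectangular obstacles.

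*Proof:* By the PCP theorem [26], for some $\delta_1>0$ it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates more than $\delta_1m$ clauses. Take $Q=1$, $k=m$ and $T=0$. Then $A=8$, and the construction takes polynomial time. Apply Lemma 5.2 with $\epsilon_1=\delta_1/4$. ∎

## 6 DISCUSSION

### 6.1 A Weaker Form of Exposure

Exposure is used only to obtain the sample $B$ in Lemma 4.1. Theorem 4.2 therefore holds under a weaker condition: for every box of type $q$, some distribution on strategies of type $q$ gives each device $j$ in the box expected power at least $\beta\bar P_{qj}/8$. This also covers devices in narrow corridors, provided that a bounded number of well-placed chargers of that type can give every device in the box a constant fraction of $\bar P_{qj}$.

### 6.2 Ordered Fleets with Many Types

Call the types *ordered* if, at the same position and orientation, type $q$ gives every device at least as much power as type $q+1$. The geometric grouping of budgets used for non-uniform $k$-center (see [15]) then removes $Q$ from the exponent.

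**Corollary 6.1.** Fix $\epsilon$ and $\beta$. On $\beta$-exposed instances with any number of ordered types, guarantee (8) can be achieved in time $n^{O(\log n\cdot\log(h+2))}$. For every $q$, the placement uses at most $(1+\epsilon)^2(N^1+\dots+N^q)$ chargers of types $1,\dots,q$.

*Proof:* Number the chargers from best to worst. Put $i_0=1$ and $i_{t+1}=\lfloor(1+\epsilon)i_t\rfloor+1$. Upgrade each charger with index in $[i_t,i_{t+1})$ to the type of charger $i_t$. No power decreases, $O(\log n)$ types remain, and each cumulative count grows by a factor of at most $1+\epsilon$. Now apply Theorem 4.2. ∎

### 6.3 Limitations

The constant in the exponent of Theorem 4.2 is large, so Algorithm 1 is not proposed for field use, and we report no experiments. The lower bound matches the dependence on $Q$ and $h$, but not the dependence on $\epsilon$ and $\beta$. Its factor $Q$ uses coefficients $a_{qj}$ that vary strongly with the charger–device pair. The model of [1] permits this, but more uniform hardware may allow a smaller exponent.

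## 7 CONCLUSION

We have given a bicriteria approximation scheme for max-min fair heterogeneous charger placement on exposed instances with polygonal obstacles. It rests on a structural fact: with an $\epsilon$ fraction of extra chargers of each type, every placement can be replaced by a plan of width $O(Q\log(h+2))$ in which no device loses power. The same fact handles monotone objectives that are not submodular. Under Gap-ETH, for small enough constant accuracy and exposure parameters and large $h$, the best exponent for the fair problem is $\Theta(Q\log h)$.

## REFERENCES

[1] X. Wang, H. Dai, W. Wang, J. Zheng, N. Yu, G. Chen, W. Dou, and X. Wu, "Practical heterogeneous wireless charger placement with obstacles," *IEEE Trans. Mobile Computing*, 2020.

[2] H. Dai et al., "Wireless charger placement for directional charging," *IEEE/ACM Trans. Networking*, vol. 26, no. 4, 2018.

[3] W. You et al., "Practical charger placement scheme for wireless rechargeable sensor networks with obstacles," *ACM Trans. Sensor Networks*, vol. 20, no. 1, 2023.

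[4] L. Li et al., "Radiation constrained fair charging for wireless power transfer," *ACM Trans. Sensor Networks*, vol. 15, no. 2, 2019.

[5] A. Krause, H. B. McMahan, C. Guestrin, and A. Gupta, "Robust submodular observation selection," *J. Machine Learning Research*, vol. 9, 2008.

[6] N. Anari, N. Haghtalab, J. Naor, S. Pokutta, M. Singh, and A. Torrico, "Structured robust submodular maximization: Offline and online algorithms," in *AISTATS*, 2019.

[7] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, 1985.

[8] T. Erlebach, K. Jansen, and E. Seidel, "Polynomial-time approximation schemes for geometric intersection graphs," *SIAM J. Computing*, vol. 34, 2005.

[9] S. G. Kolliopoulos and S. Rao, "A nearly linear-time approximation scheme for the Euclidean k-median problem," *SIAM J. Computing*, vol. 37, 2007.

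[10] J. S. B. Mitchell, "Guillotine subdivisions approximate polygonal subdivisions: A simple polynomial-time approximation scheme for geometric TSP, k-MST, and related problems," *SIAM J. Computing*, vol. 28, 1999.

[11] S. Chaplick, M. De, A. Ravsky, and J. Spoerhase, "Approximation schemes for geometric coverage problems," arXiv:1607.06665.

[12] S. Bhore, T. M. Chan, and P. Manurangsi, "Approximation algorithms for geometric maximum coverage," arXiv:2607.29160.

[13] C. Chekuri, K. L. Clarkson, and S. Har-Peled, "On the set multicover problem in geometric settings," *ACM Trans. Algorithms*, vol. 9, 2012.

[14] D. Chakrabarty, P. Goyal, and R. Krishnaswamy, "The non-uniform k-center problem," *ACM Trans. Algorithms*, vol. 16, 2020.

[15] J. Blauth and S. Prüßner, "Nearly optimal dilation for non-uniform k-center with constant-factor budget violation," arXiv:2611.17100.

[16] L. E. Kavraki, J.-C. Latombe, R. Motwani, and P. Raghavan, "Randomized query processing in robot path planning," *J. Computer and System Sciences*, vol. 57, 1998.

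[17] G. Kalai and J. Matoušek, "Guarding galleries where every point sees a large area," *Israel J. Mathematics*, vol. 101, 1997.

[18] P. Valtr, "Guarding galleries where no point sees a small area," *Israel J. Mathematics*, vol. 104, 1998.

[19] R. Das, H. Sun, and S. Tomer, "Ruling out constant-factor approximations for hitting lines and point guarding," arXiv:2612.45013.

[20] N. Megiddo and K. J. Supowit, "On the complexity of some common geometric location problems," *SIAM J. Computing*, vol. 13, 1984.

[21] Y. Li, P. M. Long, and A. Srinivasan, "Improved bounds on the sample complexity of learning," *J. Computer and System Sciences*, vol. 62, 2001.

[22] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[23] I. Dinur, "Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover," ECCC TR16-128, 2016.

[24] P. Manurangsi and P. Raghavendra, "A birthday repetition theorem and complexity of approximating dense CSPs," in *ICALP*, 2017.

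[25] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy, "Interactive proofs and the hardness of approximating cliques," *J. ACM*, vol. 43, 1996.

[26] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.
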